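# Self-calibrating transfer learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider binary classification with a large source sample whose regression function is a different, unknown, increasing distortion of the target regression function on each of the $L$ cells of an unknown decision tree. The known minimax rate for this problem calls for a number of target labels proportional to $L$. We show that, for bi-Lipschitz distortions, the source data can do most of this calibration themselves. Suppose that the target decision boundary has $K$ connected components, in a suitably stable sense, and that the source is accurate to within $\delta$. Then the effective number of parameters that must be learnt from target labels in order to classify at margin $\epsilon$ is $K+L\sqrt{\delta/\epsilon}$. In particular, transfer can succeed when almost every cell contains no target observation. If the tree is known, the number falls to $K+L\delta/\epsilon$, so ignorance of the tree has a polynomial price. The rates are attained without tuning parameters, and they are minimax optimal up to logarithmic factors when connectivity is measured at the resolution of the source sample.

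## 1 Introduction

Labels from a population of interest are often expensive, while labels from a related population are plentiful but systematically distorted. A basic question in transfer learning is how many expensive labels are needed to undo the distortion. One would expect the answer to grow with the complexity of the distortion. The purpose of this paper is to show that it need not, and to identify what takes its place.

Let $P$ and $Q$ be source and target distributions on $\mathbb R^d\times\{0,1\}$, with regression functions $\eta_P$ and $\eta_Q$ and sample sizes $n_P$ and $n_Q$. Reeve, Cannings and Samworth (2021), henceforth RCS, proposed the model
$$\eta_P\approx g_\ell\circ\eta_Q\quad\text{on the $\ell$th cell of a decision tree with $L$ cells},$$
in which both the tree and the transfer functions $g_\ell$ are unknown. To classify on cell $\ell$, one compares $\eta_P$ with the threshold $g_\ell(1/2)$. Under a margin condition with exponent $\alpha$, their minimax rate contains the term
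$$(L/n_Q)^{\frac{1+\alpha}{2+\alpha}},\tag{1}$$
which accounts for learning the tree and the thresholds. This term does not decrease with $n_P$, and it makes the source useless once $L\ge n_Q$.

Consider, however, the medical example of RCS, where a source label records whether an individual was both tested and found to be at risk. Testing policies may jump at the edge of an age band or a district, but the underlying risk does not. Two individuals just on either side of such an edge have nearly the same value of $\eta_Q$, so their values of $\eta_P$ show how to translate one cell's scale into the other's. A threshold known in one cell can therefore be carried along the decision boundary into the next, using only source data. The difficulties are that errors accumulate, that the edges are unknown and may be too faint to detect, and that cells may be too thin to be studied individually.

Our main result determines how far this mechanism goes. Let $K$ be the number of connected components of the decision boundary, in the sense of Assumption 5 below, and let $\delta$ be the sum of the estimation and modelling errors of the source. We prove that (1) is replaced by
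$$\Bigl(\frac K{n_Q}\Bigr)^{\frac{1+\alpha}{2+\alpha}}+\Bigl(\frac{L^2\delta}{n_Q^2}\Bigr)^{\frac{1+\alpha}{5+2\alpha}}.\tag{2}$$
The irreducible cost of calibration is thus set by the topology of the target problem. The complexity of the source–target relationship enters only through the second term, in which source observations substitute for target observations. That term improves polynomially if the tree is known, whereas in (1) such knowledge is worth at most a logarithm.

Much of the theory of transfer classification assumes that $P$ and $Q$ have the same Bayes classifier (Hanneke and Kpotufe, 2019; Cai and Wei, 2021; Kpotufe and Martinet, 2021). Besides RCS, work that relaxes this includes the parametric adjustments of Maity et al. (2024) and the robust approach of Fan, Gao and Klusowski (2025). Halconruy, Bobbia and Lejamtel (2026) develop a regression counterpart of the RCS model, fitting each transfer map from the target observations in its cell. Li and Yang (2026) give minimax rates for estimating many monotone recalibration maps, where pooling helps because the maps are close to a common one. We assume no such closeness. Rates in which the two sample sizes interact are known under covariate shift (Xiang, Zhou and Yang, 2026; Zamolodtchikov, 2026), where the samples cover different parts of the feature space. To our knowledge, no earlier result improves on (1) by the mechanism above.

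Several of our ingredients have a history elsewhere. Comparison across an edge by continuity underlies regression discontinuity designs (Hahn, Todd and van der Klaauw, 2001). The use of auxiliary data to shrink a hypothesis class, and of connectivity to spread labels, is familiar from semi-supervised learning (Rigollet, 2007; Balcan and Blum, 2010). Our upper bound is a compression argument in the spirit of Littlestone and Warmuth (1986). It uses $\varepsilon$-nets (Haussler and Welzl, 1987) and the fact that a random set hits long paths (Ullman and Yannakakis, 1991). The final selection step and the outline of the lower bound follow RCS.

Section 2 states the assumptions and the minimax rates, Section 3 describes an adaptive procedure, and Section 4 lists what remains open. The upper and lower bounds are proved in Sections 5 and 6. We write $[n]:=\{1,\dots,n\}$, and $B_\rho(x)$ for the open Euclidean ball of radius $\rho$ about $x$.

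## 2 Statistical setting and main result

We observe independent samples $\mathcal D_P$ and $\mathcal D_Q$, of sizes $n_P\ge1$ and $n_Q\ge4$, from $P$ and $Q$. Let $\mu_P,\mu_Q$ be the covariate distributions, let $\mathcal X$ be the support of $\mu_P$, and let $v:=\eta_Q-1/2$. The excess test error of a classifier $f$ is
$$\mathcal E(f):=\int_{\{f\ne\mathbb 1_{\{v\ge0\}}\}}2|v|\,d\mu_Q .$$
A *decision tree partition* is obtained from $\{\mathbb R^d\}$ by repeatedly splitting a cell into its intersections with $\{x_j\ge b\}$ and $\{x_j<b\}$. Its cells may be arbitrarily small or thin.

**Assumption 1 (Transfer).** There are $\Delta\in[0,1)$, $\phi\in(0,1)$, a decision tree partition with at most $L$ cells $\mathcal X_\ell^*$, and functions $g_\ell:[0,1]\to[0,1]$, such that $|\eta_P-g_\ell\circ\eta_Q|\le\Delta$ on $\mathcal X\cap\mathcal X^*_\ell$ and
$$\phi\le\frac{g_\ell(z)-g_\ell(z')}{z-z'}\le\frac1\phi\qquad\text{for all }z\ne z'.$$

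This covers class-conditional label noise and label shift with cell-dependent parameters, provided that these stay away from degenerate values. RCS require only the lower bound, and only for $z'=1/2$. The remark in Section 6.4 shows that (1) cannot be improved under their weaker condition.

**Assumption 2 (Marginals).** We have $\mu_Q(\mathcal X)=1$, and there are $d_P\in[1,d]$ and $c_P\in(0,1]$ such that $\mu_P(B_\rho(x))\ge c_P\rho^{d_P}$ for all $x\in\mathcal X$ and $\rho\in(0,1]$.

The set $\mathcal X$ is then compact, but it is unknown and need not be a manifold.

**Assumption 3 (Margin).** There are $\alpha>0$ and $C_{\mathrm M}\ge1$ such that $\mu_Q(\{|v|<\zeta\})\le C_{\mathrm M}\zeta^\alpha$ for all $\zeta>0$.

**Assumption 4 (Smoothness).** There are $\beta\in(0,1]$ and $C_{\mathrm S}\ge1$ such that $|v(x)-v(y)|\le C_{\mathrm S}\|x-y\|^\beta$ for all $x,y\in\mathcal X$.

The margin condition bounds the measure of the sets $\mathcal M_\zeta:=\{x\in\mathcal X:|v(x)|\le\zeta\}$. Our last assumption bounds their number of pieces. An *$r$-chain* is a finite sequence in which consecutive points are at distance at most $r$.

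**Assumption 5 (Connectivity).** There are $K\in\mathbb N$, $r>0$, $\zeta_0\in(0,1/2]$ and a set $\mathcal R\subseteq\mathcal X$ of at most $K$ *roots* with the following property. For each $\zeta\in[0,\zeta_0]\cup\{1/2\}$, every point of $\mathcal M_\zeta$ is joined to a root by an $r$-chain in $\mathcal M_\zeta$.

To interpret this, suppose that $\mathcal X$ is connected, that the decision boundary $\mathcal M_0$ has $K\ge1$ connected components, and that $|v|$ has no local minimum on $\mathcal X$ with value in $(0,\zeta_0]$. Then Assumption 5 holds for every $r>0$, with one root in each component. Indeed, for $\zeta\le\zeta_0$, the points joined to a given point by $r$-chains in $\mathcal M_\zeta$ form a compact set. A minimiser of $|v|$ over this set is a local minimum on $\mathcal X$, and so lies in $\mathcal M_0$. Logistic regression on a convex domain, for instance, has $K=1$. Note that Assumption 5 involves neither the tree nor the transfer functions.

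Let $\theta:=(\phi,d_P,c_P,\alpha,C_{\mathrm M},\beta,C_{\mathrm S},\zeta_0)$. Let $\mathcal P$ be the class of pairs $(P,Q)$ satisfying Assumptions 1–5 with parameters $(\Delta,L,K,r,\theta)$, and let
$$\mathfrak M:=\inf_{\hat f}\sup_{(P,Q)\in\mathcal P}\mathbb E\,\mathcal E(\hat f),$$
where the infimum is over all data-dependent classifiers. Finally, put $\Lambda:=d\log(n_P+n_Q)$ and
$$\delta^{\mathrm U}:=\Delta+n_P^{-\frac\beta{2\beta+d_P}},\qquad\delta^{\mathrm L}:=\Delta+r^\beta+n_P^{-\frac\beta{\beta+d_P}},\qquad B:=n_Q^{-\frac{\beta}{(2+\alpha)\beta+d_P}}.$$

**Theorem 1.** *Suppose that $r\le n_P^{-1/(2\beta+d_P)}$. Suppose also that $K\le L$, $d_P\in\{2,\dots,d\}$, $c_P\le(6\sqrt{d_P})^{-d_P}$ and $C_{\mathrm M}\ge4^\alpha$. For $j\in\{\mathrm L,\mathrm U\}$, let*
$$A^j:=\delta^{\mathrm U}+\Bigl(\frac K{n_Q}\Bigr)^{\frac1{2+\alpha}}+\Bigl(\frac{L^2\delta^j}{n_Q^2}\Bigr)^{\frac1{5+2\alpha}}.$$
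*Then there are $c_\theta,C_\theta>0$, depending only on $\theta$, such that*
$$c_\theta(A^{\mathrm L}\wedge B)^{1+\alpha}\le\mathfrak M\le C_\theta\bigl\{\Lambda\,(A^{\mathrm U}\wedge B)\bigr\}^{1+\alpha}.$$

Only the condition on $r$ is used for the upper bound. The two bounds agree up to the logarithmic factor whenever $\Delta+r^\beta\ge n_P^{-\beta/(2\beta+d_P)}$. Thus, if connectivity is measured at the usual bandwidth $r=n_P^{-1/(2\beta+d_P)}$, the theorem gives the minimax rate for all $n_P,n_Q,\Delta,K$ and $L$. It gives the rate for arbitrarily small $r$ as soon as the modelling error dominates the estimation error. When $\Delta$ and $r$ are both smaller, the bounds differ in the power of $n_P$ in the third term, and we have not closed this gap.

The quantity $B^{1+\alpha}$ is the rate without source data. In the corresponding case of the theorem of RCS ($d_Q=d_P$, $\gamma_Q=1$ and $\gamma_P\to\infty$ in their notation, with $\phi$ fixed), the role of $A^j$ is played by $\delta^{\mathrm U}+(L/n_Q)^{1/(2+\alpha)}$. The third term of $A^{\mathrm U}$ is a weighted geometric mean of these two summands, so their rate is recovered at $K=L$. At the other extreme, suppose that
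$$\delta^{\mathrm U}\le(K/L)^2\,(K/n_Q)^{1/(2+\alpha)}.$$
For $\Delta=0$, this needs only polynomially many source observations. The excess error is then at most of order $(K/n_Q)^{(1+\alpha)/(2+\alpha)}$, up to logarithms, however large $L$ may be.

Now let $\mathfrak M^{\mathrm{known}}$ be the minimax risk when the partition in Assumption 1 is given to the statistician, maximised over partitions with at most $L$ cells.

**Theorem 2.** *Theorem 1 holds for $\mathfrak M^{\mathrm{known}}$ if the third term of $A^j$ is replaced with $(L\delta^j/n_Q)^{1/(3+\alpha)}$.*

To illustrate, take $\alpha=\beta=K=1$, $d_P\ge5$, $L=n_Q$, $\Delta=1/n_Q$ and $n_P=n_Q^{2+d_P}$, and ignore logarithms. The bound of RCS is the target-only rate $n_Q^{-2/(3+d_P)}$. The minimax rate is $n_Q^{-2/7}$, and it is $n_Q^{-1/2}$ if the tree is known. With $\Delta=0$ and $n_P$ a larger power of $n_Q$, both become $n_Q^{-2/3}$.

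## 3 Methodology and upper bound

We use the source sample to build a short list of classifiers, and the target sample only to choose from this list. The idea is to summarise a model by recording about one in every $k$ of its cells, together with their thresholds. A random choice of these cells has two properties.

First, one can walk from any point near the decision boundary to a recorded cell or a root, never increasing $|v|$ and visiting at most $k$ cells. Second, every box that avoids the recorded cells meets at most $k$ cells. If two models have the same summary, the walk therefore visits at most $k^2$ cells of their common refinement. On each of these, both regression functions are increasing functions of $\eta_P$, up to an error of order $\delta^{\mathrm U}$. The two models can thus disagree only where the margin is of order $k^2\delta^{\mathrm U}$, and one classifier per summary suffices.

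For the formal description, write $n:=n_P$ and $\mathcal D_P=(X_i,Y_i)_{i\in[n]}$. Let $\mathcal G$ be the family of sets $\{i:X_i\in I_1\times\dots\times I_d\}$, where $I_1,\dots,I_d$ are intervals. Then $|\mathcal G|\le(n+1)^{2d}\le e^{2\Lambda}$.

A *tuning vector* is $\lambda=(m,k,a,h,t)$, where $m,k,a\in[n]$ and $h,t\in\{1/n,2/n,\dots,1\}$. Given $\lambda$, put
$$J:=k^2,\qquad\epsilon_\lambda:=51a^2Jt.$$
Make $[n]$ into a graph by writing $i\sim j$ when $\|X_i-X_j\|\le3h$. Let $\mathcal N_i$ consist of the indices of the $m$ source points nearest to $X_i$, with ties broken by index. A *test set* is a set of the form
$$\bigcup_{b=1}^J\Bigl(G_b\cap G_b'\cap\bigcup_{u\in U_b}\mathcal N_{i_u}\Bigr),$$
where $G_b,G_b'\in\mathcal G$, where $i_1,\dots,i_J\in[n]$, and where each $U_b$ is a possibly empty interval of $[J]$. There are at most $\{|\mathcal G|^2n(J+1)^2\}^J\le e^{9\Lambda J}$ test sets. They allow us to pool labels from cells that are too thin to be examined one at a time.

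**Definition 1.** An *explanation* consists of a vector $z\in[-1/2,1/2]^n$, a partition $\Pi\subseteq\mathcal G$ of $[n]$, and functions $g_G:[0,1]\to[0,1]$ for $G\in\Pi$, with all difference quotients in $[1/a,a]$. Writing $f_j:=g_G(1/2+z_j)$ for $j\in G$, we require that:

- **(E1)** $|z_i-z_j|\le t$ whenever $i\sim j$ or $j\in\mathcal N_i$;
- **(E2)** $\bigl|\sum_{j\in S}(Y_j-f_j)\bigr|\le3at|S|$ for every test set $S$ with $|S|\ge Jm/4$.

**Definition 2.** A *summary* $\mathfrak s$ consists of a tuning vector $\lambda$, a family $\Pi_0\subseteq\mathcal G$ of disjoint sets, thresholds $\tau_G\in\{0,1/n,\dots,1\}$ for $G\in\Pi_0$, and two sets $R^+,R^-\subseteq[n]$. Its *size* is $|\Pi_0|+|R^+|+|R^-|$.

Given a summary, let $\mathcal N_i^0:=\mathcal N_i\cap\bigcup_{G\in\Pi_0}G$, and call $i$ *anchored* if $|\mathcal N_i^0|\ge m/k$. For anchored $i$, let
$$\bar Y_i:=\frac1{|\mathcal N_i^0|}\sum_{G\in\Pi_0}\sum_{j\in G\cap\mathcal N_i}(Y_j-\tau_G).$$
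For a sign $s\in\{+,-\}$, put $I^s:=R^s\cup\{i\text{ anchored}:s\bar Y_i\ge-5akt\}$. These sets depend only on the summary and the source data.

**Definition 3.** An explanation *supports* a summary with the same tuning vector if the following hold for both signs $s$.

- **(S1)** We have $\Pi_0\subseteq\Pi$. Every member of $\mathcal G$ that meets no cell of $\Pi_0$ meets at most $k$ cells of $\Pi$.
- **(S2)** We have $sz_i\ge-9a^2kt$ for all $i\in I^s$. Every connected component of the graph meets $I^+\cup I^-$.
- **(S3)** If $0<sz_i\le\epsilon_\lambda+t$, there is a path $i=i_0\sim\dots\sim i_T\in I^s$ along which $|z|$ is non-increasing, and there are at most $k$ cells of $\Pi$ whose union contains at least half of each of $\mathcal N_{i_0},\dots,\mathcal N_{i_{T-1}}$.

Let $i(x)$ be the index of the source point nearest to $x$. Set $f_{\mathfrak s}(x):=1$ if some explanation supporting $\mathfrak s$ has $z_{i(x)}>\epsilon_\lambda$, and $f_{\mathfrak s}(x):=0$ otherwise. This depends on $(x,\mathcal D_P)$ only through finitely many combinatorial quantities, so it is measurable. Let $\hat{\mathcal F}_N$ be the set of classifiers $f_{\mathfrak s}$ with $\mathfrak s$ of size at most $N$. Then
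$$|\hat{\mathcal F}_N|\le n^5\{|\mathcal G|(n+1)+2n+1\}^N\le e^{9\Lambda N}.\tag{3}$$

Split $\mathcal D_Q$ into halves $\mathcal D_Q^0$ and $\mathcal D_Q^1$. For $N\in[n_Q]$, let $\hat f_N$ minimise the number of errors on $\mathcal D_Q^0$ over $\hat{\mathcal F}_N$. Let $\hat f_0$ be the adaptive classifier of RCS, applied to $\mathcal D_Q^0$ with no source data. Our classifier $\hat f$ minimises the number of errors on $\mathcal D_Q^1$ among $\hat f_0,\dots,\hat f_{n_Q}$.

**Theorem 3.** *If $r\le n_P^{-1/(2\beta+d_P)}$, then*
$$\sup_{(P,Q)\in\mathcal P}\mathbb E\,\mathcal E(\hat f)\le C_\theta\bigl\{\Lambda(A^{\mathrm U}\wedge B)\bigr\}^{1+\alpha}.$$

The procedure uses none of $\Delta,L,K,r$ or $\theta$. The proof uses the tree structure only through the bound on $|\mathcal G|$. By Sauer's lemma, the theorem therefore extends to partitions whose cells come from a given class of Vapnik–Chervonenkis dimension $V$, with $d$ replaced by $\max(d,V)$ in $\Lambda$.

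When the partition is known, we make two changes: $\Pi$ must be the partition that it induces on $[n]$, and $J:=k$. Section 5 treats both versions together.

## 4 Conclusion

Continuity of the target regression function ties together the calibrations of neighbouring cells, even though no relation between their transfer functions is assumed. With an accurate source, target labels are needed only to fix one threshold for each component of the decision boundary.

Three questions remain. The first is the exact power of $n_P$ in the third term when $\Delta$ and $r$ are both negligible. The second is computational: our procedure searches over summaries and explanations, and we do not know whether its rate can be attained in polynomial time. The third is the extension to source distributions with tails, where regions of low density may cut the decision boundary into pieces.

## 5 Proofs of Theorem 3 and the upper bounds in Theorems 1 and 2

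We first show that explanations with a common summary cannot strongly disagree. We then show that the true model has a short summary.

### 5.1 Explanations with a common summary

**Proposition 4.** *If two explanations $(z,\Pi,g)$ and $(z',\Pi',g')$ support the same summary, then no $i\in[n]$ has both $z_i>\epsilon_\lambda$ and $z_i'<-\epsilon_\lambda$.*

*Proof.* Suppose otherwise, so that $\min(z_i,-z_i')>\epsilon_\lambda$ at some vertex. By (S2), this minimum is at most $\epsilon_\lambda$ at some vertex of the same component. By (E1), it changes by at most $t$ along an edge. It therefore lies in $(\epsilon_\lambda,\epsilon_\lambda+t]$ at some vertex $i$.

All definitions are symmetric under exchanging the labels $0$ and $1$, which reverses signs. After making this exchange and swapping the explanations if necessary, we may assume that
$$0<z_i\le\epsilon_\lambda+t,\qquad z_i'<-\epsilon_\lambda.$$

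Take the path $i_0,\dots,i_T$ and the cells of $\Pi$ given by (S3) for the first explanation and $s=+$. If $z$ ever becomes negative on the path, then (E1) and the monotonicity of $|z|$ give $|z|\le t/2$ from that vertex onwards. Hence
$$z\ge-t/2\quad\text{and}\quad\bigl||z|-z\bigr|\le t\quad\text{along the path}.\tag{4}$$

Each of the chosen cells either belongs to $\Pi_0\subseteq\Pi'$ or meets no cell of $\Pi_0$. By (S1) for the second explanation, it meets at most $k$ cells of $\Pi'$. Their union is therefore partitioned into at most $J$ *pieces* $H=G\cap G'$, with $G\in\Pi$ and $G'\in\Pi'$. This is also true for a known partition, where $\Pi=\Pi'$ and $J=k$.

Along the path, $z'$ starts below $-\epsilon_\lambda$ and, by (S2), ends at or above $-9a^2Jt$. For $u\in[2J]$, let $p_u$ be the first vertex on the path at which $z'\ge-\epsilon_\lambda+20a^2tu$. By (E1), $z'_{p_u}$ exceeds this level by at most $t$, so $z'_{p_u}\le-10a^2Jt$. Thus $p_1,\dots,p_{2J}$ occur in order, all before the end of the path, and
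$$z'_{p_{u+1}}-z'_{p_u}\ge19a^2t.$$
By (E1) again, the sets $\mathcal N_{p_u}$ are disjoint.

For a piece $H=G\cap G'$, define
$$D_H(u):=g'_{G'}(1/2+z'_{p_u})-g_G(1/2+|z_{p_u}|).$$
Since $|z_{p_u}|$ is non-increasing in $u$, we have $D_H(u+1)-D_H(u)\ge19at$. Each piece therefore has at most one $u$ with $|D_H(u)|\le9at$. Consequently there is $U\subseteq[2J]$, with $|U|=J$, such that $|D_H(u)|>9at$ for every $u\in U$ and every piece $H$. Let
$$S^\pm:=\bigcup_H\Bigl(H\cap\bigcup_{u\in U:\,\pm D_H(u)>0}\mathcal N_{p_u}\Bigr).$$
These are test sets, because each $D_H$ is increasing. The pieces cover at least half of each $\mathcal N_{p_u}$, so $|S^+|+|S^-|\ge Jm/2$. Choose a sign $s$ with $|S^s|\ge Jm/4$.

For $j\in H\cap\mathcal N_{p_u}$, (E1) and (4) give $|f_j'-f_j-D_H(u)|\le3at$. Hence $s(f_j'-f_j)>6at$ for every $j\in S^s$. But (E2), applied to both explanations, gives $\bigl|\sum_{j\in S^s}(f_j'-f_j)\bigr|\le6at|S^s|$, a contradiction. ∎

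### 5.2 A short summary for the true model

**Proposition 5.** *Let $(P,Q)\in\mathcal P$, and let $\lambda$ be a tuning vector such that*
$$\begin{gathered}a\ge1/\phi,\qquad h\ge r,\qquad c_P(h/2)^{d_P}\ge2m/n,\\ t\ge\Delta+C_{\mathrm S}(5h)^\beta,\qquad mt^2\ge24\Lambda,\qquad\epsilon_\lambda+t\le\zeta_0.\end{gathered}\tag{5}$$
*With probability at least $1-1/n_Q$, there is a summary $\mathfrak s$ of size at most $2K+128\Lambda L/k$ for which $\mathcal E(f_{\mathfrak s})\le2C_{\mathrm M}(\epsilon_\lambda+t)^{1+\alpha}$.*

We assume (5) in the three lemmas that precede the proof.

**Lemma 6.** *With probability at least $1-e^{-4\Lambda}$, every ball $B_h(x)$ with $x\in\mathcal X$ contains at least $m$ source points.*

*Proof.* Take a maximal $h/2$-separated subset of $\mathcal X$. The balls of radius $h/4$ about its points are disjoint, so by Assumption 2 and (5) it has at most $2^{d_P}n\le e^{2\Lambda}$ points. Each ball of radius $h/2$ about one of them has mass at least $2m/n$. By Chernoff's bound, it contains fewer than $m$ source points with probability at most $e^{-m/4}\le e^{-6\Lambda}$. Every $B_h(x)$ with $x\in\mathcal X$ contains one of these balls. ∎

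Condition on covariates for which this event holds. Let $x_i^*$ minimise $|v|$ over $\{x\in\mathcal X:\|x-X_i\|\le h\}$, and put $z_i:=v(x_i^*)$. Let $\Pi$ be the partition of $[n]$ induced by the true tree, and let $g_G$ be the true transfer functions. Every $j\in\mathcal N_i$ has $\|X_j-X_i\|\le h$. Assumption 4 therefore gives (E1), as well as
$$|v(x)-z_i|\le t\qquad\text{for all }x\in\mathcal X\text{ with }\|x-X_i\|\le h.\tag{6}$$
For each root $y\in\mathcal R$, let $i_y$ minimise $|z_i|$ among the indices with $\|X_i-y\|\le h$.

**Lemma 7.** *Every vertex $i$ is joined by a path to some $i_y$. If $|z_i|\le\zeta_0$, the path can be chosen so that $|z|$ is non-increasing along it.*

*Proof.* Suppose that $|z_i|\le\zeta_0$. Among the vertices reachable from $i$ by paths with $|z|$ non-increasing, choose $j_0$ so that $\zeta:=|z_{j_0}|$ is minimal. Assumption 5 gives an $r$-chain $x^*_{j_0}=w_0,\dots,w_M=y$ in $\mathcal M_\zeta$ with $y\in\mathcal R$. For $u\in[M]$, choose $j_u$ with $\|X_{j_u}-w_u\|\le h$.

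Then $j_{u-1}\sim j_u$ and $|z_{j_u}|\le|v(w_u)|\le\zeta$. By induction and the minimality of $\zeta$, every $j_u$ is reachable and has $|z_{j_u}|=\zeta$. Finally, $j_M\sim i_y$ and $|z_{i_y}|\le|z_{j_M}|$. This proves the second claim. For the first, follow in the same way an $r$-chain from $X_i$ to a root in $\mathcal M_{1/2}=\mathcal X$. ∎

For each $i$ with $|z_i|\le\zeta_0$, fix a path as in the second claim of Lemma 7. Call $G\in\Pi$ *heavy* at a vertex $j$ if $|G\cap\mathcal N_j|\ge m/k$. The *list* of $i$ consists of the cells that are heavy at some vertex of its path, in order of first appearance.

**Lemma 8.** *There is $\Pi_0\subseteq\Pi$, not depending on the labels, with $|\Pi_0|\le128\Lambda L/k$ and the following properties:*

1. *every member of $\mathcal G$ that meets more than $k$ cells of $\Pi$ meets a cell of $\Pi_0$;*
2. *every list of length at least $k$ has a cell of $\Pi_0$ among its first $k$ entries;*
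3. *if the cells heavy at $j$ cover less than half of $\mathcal N_j$, then $j$ is anchored.*

*Proof.* If $k\le64\Lambda$, take $\Pi_0=\Pi$. Otherwise, include each cell independently with probability $p:=64\Lambda/k$. Any given $k$ cells are all missed with probability at most $e^{-64\Lambda}$. The first two properties therefore fail with probability at most $(e^{2\Lambda}+e^\Lambda)e^{-64\Lambda}$.

For $j$ as in the third property, consider
$$\sum_{G\text{ not heavy at }j}\frac km\,|G\cap\mathcal N_j|\,\mathbb 1_{\{G\in\Pi_0\}}.$$
The summands are independent and lie in $[0,1]$, and the mean of the sum is at least $pk/2=32\Lambda$. By Chernoff's bound, the sum is less than $1$ with probability at most $e^{-4\Lambda}$. If it is at least $1$, then $j$ is anchored.

A union bound shows that all three properties hold with probability greater than $1/2$. By Markov's inequality, $|\Pi_0|\le2pL$ with probability at least $1/2$, so a suitable $\Pi_0$ exists. ∎

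*Proof of Proposition 5.* Take $\Pi_0$ from Lemma 8. Choose $\tau_G$ within $1/n\le t$ of $g_G(1/2)$, and set $R^s:=\{i_y:y\in\mathcal R,\ sz_{i_y}\ge-t\}$. This defines a summary $\mathfrak s$ of the stated size.

The test sets and the sets $\mathcal N_i^0$ do not depend on the labels. Consider the event that the average of $Y_j-\eta_P(X_j)$ has absolute value at most $t$ over every test set of size at least $Jm/4$, and at most $kt$ over $\mathcal N_i^0$ for every anchored $i$. By Hoeffding's inequality, its complement has conditional probability at most
$$2e^{9\Lambda J}e^{-Jmt^2/2}+2ne^{-2kmt^2}\le4e^{-3\Lambda}.$$
Together with Lemma 6, the total failure probability is at most $1/n_Q$. We now work on these events, and check that $(z,\Pi,g)$ is an explanation supporting $\mathfrak s$.

*Conditions (E2) and (S1).* By Assumption 1 and (6), $|\eta_P(X_j)-f_j|\le\Delta+at\le2at$, which gives (E2). Condition (S1) is the first property in Lemma 8.

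*Condition (S2).* If $G\in\Pi_0$ and $j\in G\cap\mathcal N_i$, then $\eta_P(X_j)-\tau_G$ is within $3at$ of $g_G(1/2+z_i)-g_G(1/2)$. So for each anchored $i$, there is $\kappa_i\in[1/a,a]$ with $|\bar Y_i-\kappa_iz_i|\le4akt$. It follows that
$$sz_i\ge-t\ \Longrightarrow\ s\bar Y_i\ge-5akt\ \Longrightarrow\ sz_i\ge-9a^2kt.\tag{7}$$
The second implication and the definition of $R^s$ give the first part of (S2). Every $i_y$ lies in $R^+\cup R^-$, so Lemma 7 gives the second part.

*Condition (S3).* Let $0<sz_i\le\epsilon_\lambda+t\le\zeta_0$. Follow the path fixed for $i$, stopping at its first anchored vertex, or at its end if there is none. As in (4), the stopping vertex has $sz\ge-t$. It therefore lies in $I^s$, by (7) or by the definition of $R^s$.

No earlier vertex is anchored, so by the third property in Lemma 8, the cells heavy at such a vertex $j$ cover at least half of $\mathcal N_j$. None of these cells belongs to $\Pi_0$, since it would make $j$ anchored. They form an initial segment of the list of $i$, so by the second property there are fewer than $k$ of them. This proves (S3).

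Finally, let $x\in\mathcal X$. Then $\|x-X_{i(x)}\|\le h$, so (6) applies. If $v(x)>\epsilon_\lambda+t$, then $z_{i(x)}>\epsilon_\lambda$ and $f_{\mathfrak s}(x)=1$. If $v(x)<-\epsilon_\lambda-t$, then $z_{i(x)}<-\epsilon_\lambda$, and $f_{\mathfrak s}(x)=0$ by Proposition 4. Assumption 3 now gives the bound on $\mathcal E(f_{\mathfrak s})$. ∎

### 5.3 Empirical risk minimisation and completion of the proofs

Below, $C$ and $c$ denote positive constants depending only on $\theta$. We use two results of RCS, numbered as in the arXiv version and integrated over the confidence level.

Their Proposition 12 shows that, under Assumption 3, an empirical risk minimiser $\tilde f$ over a finite class $\mathcal F$, based on $n'$ observations from $Q$, satisfies
$$\mathbb E\,\mathcal E(\tilde f)\le2\min_{f\in\mathcal F}\mathcal E(f)+C\Bigl(\frac{\log(2|\mathcal F|)}{n'}\Bigr)^{\frac{1+\alpha}{2+\alpha}}.\tag{8}$$

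Their Theorem 2, with no source data, $d_Q=d_P$ and $\gamma_Q=1$, gives
$$\mathbb E\,\mathcal E(\hat f_0)\le C\Bigl(\frac{\log n_Q}{n_Q}\Bigr)^{\frac{\beta(1+\alpha)}{(2+\alpha)\beta+d_P}}\le C(\Lambda B)^{1+\alpha}.\tag{9}$$
This requires Assumption 3, Hölder continuity of $\eta_Q$ on $\mathbb R^d$, and $\mu_Q(E_\xi)\le C\xi$ for all $\xi>0$, where
$$E_\xi:=\{x\in\mathcal X:\mu_Q(B_\rho(x))<\xi\rho^{d_P}\text{ for some }\rho\in(0,1)\}.$$
The Hölder condition extends from $\mathcal X$ to $\mathbb R^d$ by McShane's theorem. For the last condition, Vitali's lemma covers $E_\xi$ by balls as in its definition whose concentric balls of one fifth the radius are disjoint. Assumption 2 then gives $\mu_Q(E_\xi)\le5^{d_P}\xi/c_P$.

*Proof of Theorem 3 and of the upper bounds in Theorems 1 and 2.* Write $\delta:=\delta^{\mathrm U}$, and let $A$ be the relevant version of $A^{\mathrm U}$. We claim that
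$$\min_{N\in[n_Q]}\mathbb E\,\mathcal E(\hat f_N)\le C(\Lambda A)^{1+\alpha}.\tag{10}$$
Since $\mathcal E\le1$, we may assume that $\Lambda A\le c$ for a small $c$.

Let $h_0:=(\Lambda/n)^{1/(2\beta+d_P)}$, $m:=\lceil24nh_0^{d_P}\rceil$ and $a:=\lceil1/\phi\rceil$. Obtain $h$ by rounding $2(50/c_P)^{1/d_P}h_0$ up to a multiple of $1/n$, and obtain $t$ by rounding $\Delta+C_{\mathrm S}(5h)^\beta$ up in the same way. Take $k:=\lfloor(A/\delta)^{1/2}\rfloor$, or $k:=\lfloor A/\delta\rfloor$ for a known partition.

Then $t\le C\Lambda\delta$ and $J\le A/\delta$, so $\epsilon_\lambda+t\le C\Lambda A$. Also $1/n\le\delta\le c$ and $mt^2\ge24nh_0^{2\beta+d_P}=24\Lambda$. Hence, for small $c$, $\lambda$ is a tuning vector satisfying (5).

In both versions, the definition of $A$ gives $K\le n_QA^{2+\alpha}$ and $L/k\le2n_QA^{2+\alpha}$. Thus
$$N:=\lfloor2K+128\Lambda L/k\rfloor\le258\Lambda n_QA^{2+\alpha}\le n_Q.$$
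Apply (8) conditionally on $\mathcal D_P$, and use (3) and Proposition 5, to obtain
$$\mathbb E\,\mathcal E(\hat f_N)\le C(\Lambda A)^{1+\alpha}+\frac2{n_Q}+C\bigl(\Lambda^2A^{2+\alpha}\bigr)^{\frac{1+\alpha}{2+\alpha}}.$$
Since $1/n_Q\le A^{2+\alpha}$, this proves (10).

Finally, apply (8) to $\{\hat f_0,\dots,\hat f_{n_Q}\}$, conditionally on $\mathcal D_P$ and $\mathcal D_Q^0$. The result follows from (9) and (10), because $n_Q^{-1/(2+\alpha)}\le A\wedge B$. ∎

## 6 Proof of the lower bounds in Theorems 1 and 2

The main construction is a spiral on which $v$ moves from $0$ to $\pm\epsilon$ in $k^2$ small steps. Two different trees, each with $O(k)$ cells, make the two signs look the same to the source.

Throughout, $c>0$ is a sufficiently small constant depending on $\theta$, and $\mathbb R^{d_P}$ is identified with the span of the first $d_P$ standard basis vectors $e_1,\dots,e_{d_P}$. Fix $\epsilon\in(0,cB]$, and let
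$$N:=\lceil96n_Q\epsilon^{2+\alpha}\rceil,\qquad q:=\lfloor(48\epsilon)^{-1/\beta}\rfloor.$$
We have $\epsilon\le c$ and $n_Q\epsilon^{2+\alpha+d_P/\beta}\le c$. Hence $q\ge(48\epsilon)^{-1/\beta}/2$ and $N\le q^{d_P}$. Fix distinct sites $y_1=0,y_2,\dots,y_N$ in $q^{-1}\{0,\dots,q-1\}^{d_P}$.

### 6.1 Assouad's lemma

We use repeatedly that the Kullback–Leibler divergence between Bernoulli distributions with means $p,p'\in[1/4,3/4]$ is at most $6(p-p')^2$.

**Lemma 9.** *Let $(P^\sigma,Q^\sigma)$, for $\sigma\in\{-1,1\}^N$, be pairs of distributions. Suppose that their common target marginal has mass $\epsilon^\alpha/N$ at each of $N$ points, at the $u$th of which $v^\sigma=\sigma_u\epsilon$, and has its remaining mass at $-e_1$, where $v^\sigma=1/4$. Suppose also that*
$$n_P\,\mathrm{KL}(P^\sigma,P^{\sigma'})\le1/4\tag{11}$$
*whenever $\sigma$ and $\sigma'$ differ in one coordinate. Then Assumption 3 holds, and every data-dependent classifier has $\max_\sigma\mathbb E_\sigma\mathcal E(\hat f)\ge\epsilon^{1+\alpha}/2$.*

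*Proof.* The mass of $\{|v^\sigma|<\zeta\}$ is zero for $\zeta\le\epsilon$, and is $\epsilon^\alpha$ for $\epsilon<\zeta\le1/4$. As $C_{\mathrm M}\ge4^\alpha$, Assumption 3 follows.

Flipping $\sigma_u$ changes the law of the data by a divergence of at most $1/4+24n_Q\epsilon^{2+\alpha}/N\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. On average over $\sigma$, the $u$th point is therefore misclassified with probability at least $1/4$. Each such error costs $2\epsilon^{1+\alpha}/N$. ∎

### 6.2 Marginal construction

**Lemma 10.** *Let $\mathcal X\subseteq[-1,1]^{d_P}$ be non-empty and compact. Let $\pi:[-1,1]^{d_P}\to\mathcal X$ be a Borel map with $\|\pi(y)-y\|\le2\,\mathrm{dist}(y,\mathcal X)$. Then the image $\mu_P$ of the uniform distribution under $\pi$ has support $\mathcal X$ and satisfies the bound in Assumption 2.*

*Proof.* For $x\in\mathcal X$ and $\rho\le1$, the map $\pi$ sends $B_{\rho/3}(x)\cap[-1,1]^{d_P}$ into $B_\rho(x)$. The former set contains an open cube of side $\rho/(3\sqrt{d_P})$, which has probability $\{\rho/(6\sqrt{d_P})\}^{d_P}$. ∎

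Given $k_1,k_2\in\mathbb N$, we define a square spiral in $[0,1]^2$. Let $\gamma:=1/(4k_2+4)$. Turn $0$ is the segment from $(\gamma,0)$ to $(\gamma,\gamma)$. For $i\in[k_2]$, turn $i$ is the polygonal path through
$$(i\gamma,i\gamma),\quad(i\gamma,1-i\gamma),\quad(1-i\gamma,1-i\gamma),\quad(1-i\gamma,(i+1)\gamma),\quad((i+1)\gamma,(i+1)\gamma).$$
The spiral ends at its *tip* $(1/4,1/4)$. On the top side of each turn $i\ge1$, mark $k_1$ open segments, called *ramps*, given by
$$\xi_j<x_1<\xi_j+\omega,\qquad\xi_j:=\frac14+\frac{j-1}{2k_1},\qquad\omega:=\frac{(k_1k_2)^{-1/\beta}}4,\qquad j\in[k_1].$$

Let $\mathcal T$ be the grid of points in $[-1,1]^{d_P}$ having at most one coordinate outside $q^{-1}\mathbb Z$. For each $u\in[N]$, place a copy of the spiral by the map $(x_1,x_2)\mapsto y_u+(x_1e_1+x_2e_2)/q$. Each copy meets $\mathcal T$ exactly at its starting point. Let $\mathcal X$ be the union of $\mathcal T$ and the $N$ copies. Take $\mu_Q$ as in Lemma 9, with the tips as its $N$ points.

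Put $\kappa:=\epsilon/(k_1k_2)$. The ramps in $\mathcal X$ have length
$$w:=\omega/q\le(48\kappa)^{1/\beta}.$$
Let $\pi(y)$ be a nearest point of $\mathcal X$ if $\mathrm{dist}(y,\mathcal X)\le w$, and a nearest point of $\mathcal X$ outside the ramps otherwise. Break ties lexicographically. Lemma 10 applies and defines $\mu_P$. Only points within distance $w$ of a ramp are sent to it, and $\pi$ moves no point by more than $2\sqrt{d_P}/q$. Therefore
$$\mu_P(\text{a ramp})\le(3w)^{d_P},\qquad\mu_P(\text{a spiral})\le\bigl(5\sqrt{d_P}/q\bigr)^{d_P}.\tag{12}$$

### 6.3 Target regression function construction

Let $\Theta$ be the continuous function on the spiral that starts at $0$, increases linearly by $1/(k_1k_2)$ along each ramp, and is constant between ramps. It equals $1$ at the tip. Transport $\Theta$ to each copy, and define
$$v^\sigma(x):=\begin{cases}\max(-x_1,0)/4&\text{on }\mathcal T,\\ \sigma_u\epsilon\,\Theta(x)&\text{on spiral }u.\end{cases}$$

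**Lemma 11.** *Each $v^\sigma$ satisfies Assumption 4 with $C_{\mathrm S}=1$, and Assumption 5 with a single root and any $r>0$. If $w\le r$, this remains true when the ramps are deleted from $\mathcal X$.*

*Proof.* We first work in the unit square. On turn $i$, we have $\Theta\in[(i-1)/k_2,\,i/k_2]$, and the distance to the boundary of the square lies in $[i\gamma,(i+1)\gamma]$. Since $1/k_2\le8\gamma$, it follows that $\Theta$ is at most $8$ times this distance.

Let $x$ and $y$ lie on turns $i$ and $i'$. If $\|x-y\|\ge\gamma$, then $(|i-i'|+1)\gamma\le3\|x-y\|$, so $|\Theta(x)-\Theta(y)|\le24\|x-y\|$. If $\|x-y\|<\gamma$, the points lie on the same or consecutive straight sides. The arc between them then meets the top sides in an interval of length $l\le\|x-y\|$, and
$$|\Theta(x)-\Theta(y)|\le\frac{\min(l/\omega,\,2k_1l+1)}{k_1k_2}\le2l+\frac{(l/\omega)^\beta}{k_1k_2}=2l+(4l)^\beta.$$
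Since $0\le\Theta\le1$, in both cases $|\Theta(x)-\Theta(y)|\le24\|x-y\|^\beta$.

Now let $x$ lie on one copy, and let $y\in\mathcal X$ lie off it. Either the first two coordinates of $y$ lie outside the open square of that copy, or $\|x-y\|\ge1/q$. Hence $\Theta(x)\le\min(1,8q\|x-y\|)$. The function equal to $\sigma_u\epsilon\Theta$ on spiral $u$, and to zero on $\mathcal T$, thus has Hölder constant at most $24\epsilon q^\beta\le1/2$. Adding $\max(-x_1,0)/4$ gives Assumption 4.

For every $\zeta\ge0$, the set $\mathcal M_\zeta$ consists of the connected set $\{x\in\mathcal T:x_1\ge-4\zeta\}$ and an initial arc of each spiral. It is therefore connected, and it contains the origin, which we take as the root. Deleting the ramps creates only gaps of length $w$. ∎

### 6.4 Difficulty of carrying a threshold across cells

**Lemma 12.** *Suppose that $k_1k_2\ge144\epsilon/\delta^{\mathrm L}$.*

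1. *If $5N(k_1+k_2)\le L$, then $\mathfrak M\ge\epsilon^{1+\alpha}/2$.*
2. *If $k_2=1$ and $28Nk_1\le L$, then $\mathfrak M^{\mathrm{known}}\ge\epsilon^{1+\alpha}/2$.*

*Proof.* We split $\Theta$ into a part that counts turns and a part that counts ramps within a turn. In the unit square, let $k_2U(x)$ be the number of times that the spiral has reached $\{x_1=3/4,\ x_2\ge1/2\}$ at or before $x$. Let
$$V(x):=\frac{|\{j:\xi_j+\omega\le x_1\}|}{k_1k_2}\,\mathbb 1_{\{x_1<3/4,\ x_2\ge1/2\}}.$$
Then
$$\Theta=U+V\ \text{ off the ramps},\qquad|\Theta-U-V|\le\frac1{k_1k_2}\ \text{ on the ramps}.\tag{13}$$

The function $V$ is constant on the cells of a tree with $k_1+3$ cells. For $U$, we peel the spiral from the outside. For $i=1,\dots,k_2$ in turn, cut off from the remaining rectangle the four strips
$$\{x_1<(i+\tfrac12)\gamma\},\quad\{x_2\ge1-(i+\tfrac12)\gamma\},\quad\{x_1\ge1-(i+\tfrac12)\gamma\},\quad\{x_2<(i+\tfrac32)\gamma\},$$
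and split the second strip again at $x_1=3/4$. Each strip removes an initial arc of what remains of the spiral, and $U$ changes only at the additional splits. So $U$ is constant on the cells of a tree with $5k_2+1$ cells.

We now build the tree for $\sigma$. First use $N-1$ splits along grid hyperplanes to separate the spirals. For each spiral, use four more splits to isolate the box whose rescaled first two coordinates lie in $[\gamma/2,1-\gamma/2)^2$. This box misses $\mathcal T$. It contains the whole spiral except for an initial segment on which $\Theta=U=V=0$. Inside box $u$, use the tree for $U$ if $\sigma_u=1$, and the tree for $V$ if $\sigma_u=-1$. In total there are at most $5N(k_1+k_2)$ cells.

If $k_2=1$, we may instead use the common refinement of the two trees in every box. This gives at most $N\{4+6(k_1+3)\}\le28Nk_1$ cells, and does not depend on $\sigma$.

Define the transfer functions by
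$$g(1/2+z):=\frac12+\begin{cases}\phi(z-2\epsilon U)&\text{in box }u,\text{ if }\sigma_u=1,\\ \phi(z+2\epsilon V)&\text{in box }u,\text{ if }\sigma_u=-1,\\ \phi z&\text{outside the boxes}.\end{cases}$$
(On a cell that misses the spiral, take $U=0$.) They have slope $\phi$, and map $[0,1]$ into itself because $\epsilon\le c\le(1-\phi)/4$.

Let $\eta_0$ equal $1/2+\phi\epsilon(V-U)$ on the spirals, and $1/2+\phi\max(-x_1,0)/4$ on $\mathcal T$. This function does not depend on $\sigma$. On spiral $u$,
$$g(1/2+v^\sigma)-\eta_0=\sigma_u\phi\epsilon(\Theta-U-V).$$
By (13), $g(1/2+v^\sigma)$ equals $\eta_0$ off the ramps, and is within $\kappa$ of $\eta_0$ on them.

By hypothesis, one of the three terms of $\delta^{\mathrm L}$ is at least $48\kappa$. We choose the source accordingly.

- If $\Delta\ge48\kappa$, take $\eta_P^\sigma:=\eta_0$. Then $P^\sigma$ does not depend on $\sigma$.
- If $r^\beta\ge48\kappa$, then $w\le r$. Delete the ramps from $\mathcal X$, define $\mu_P$ by Lemma 10 with a nearest-point map, and take $\eta_P^\sigma:=\eta_0$. The transfer relationship is exact, and again $P^\sigma$ does not depend on $\sigma$.
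- If $n_P^{-\beta/(\beta+d_P)}\ge48\kappa$, take $\eta_P^\sigma:=g(1/2+v^\sigma)$. Flipping $\sigma_u$ changes this by at most $2\kappa$, on $k_1k_2$ ramps. By (12),
$$n_P\,\mathrm{KL}(P^\sigma,P^{\sigma'})\le24n_P\kappa^2k_1k_2(3w)^{d_P}\le3^{d_P}\epsilon\,n_P(48\kappa)^{1+d_P/\beta}\le3^{d_P}\epsilon\le\frac14.$$

In each case Assumption 1 and (11) hold, so Lemmas 9–11 complete the proof. ∎

**Remark.** Suppose that Assumption 1 is weakened to the condition of RCS. Take $k_1=k_2=1$, and use the peeling tree with its top strip split at the point where $\Theta=1/(2n_P)$. Before this point, let $g(1/2+z)=1/2+\phi z$. After it, let $g(1/2+z)$ equal $1/2$ when $0<\sigma_uz\le\epsilon$, and $1/2+\phi(z-\sigma_u\epsilon)$ otherwise. These functions satisfy the weaker condition. Flipping $\sigma_u$ changes $\eta_P:=g(1/2+v^\sigma)$ by at most $\epsilon/n_P$, so (11) holds with only $10N$ cells. The term (1) therefore returns, even with $K=1$ and $\Delta=0$.

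### 6.5 The remaining terms and completion of the proof

**Lemma 13.** *If $\epsilon\le c\,\delta^{\mathrm U}$ or $\epsilon\le c(K/n_Q)^{1/(2+\alpha)}$, then $\mathfrak M\ge\mathfrak M^{\mathrm{known}}\ge\epsilon^{1+\alpha}/2$.*

*Proof.* In the first case, use the construction of Sections 6.2 and 6.3 with $k_1=k_2=1$, a single cell and the identity transfer function. If $\epsilon\le\Delta$, take $\eta_P^\sigma:=1/2+\max(-x_1,0)/4$, which does not depend on $\sigma$. Otherwise $\epsilon\le2c\,n_P^{-\beta/(2\beta+d_P)}$, and we take $\eta_P^\sigma:=1/2+v^\sigma$. By (12), the left-hand side of (11) is then at most $Cn_P\epsilon^{2+d_P/\beta}\le1/4$. In either event, Lemma 9 applies.

In the second case, $N\le K\le L$, and we use isolated points as in RCS. Let $\mathcal X$ consist of $y_2,\dots,y_N$ and the segment from $-e_1$ to $y_1=0$. Take $\mu_P$ from Lemma 10, and take $\mu_Q$ as in Lemma 9 with the points $y_u$. Put
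$$v^\sigma(y_u):=\sigma_u\epsilon,\qquad v^\sigma(-le_1):=(1-l)\sigma_1\epsilon+l/4\quad\text{for }l\in[0,1].$$
Assumption 4 holds because the slope along the segment is at most $1/2$, while $2\epsilon\le q^{-\beta}/24$ and $\|y_u+le_1\|\ge\max(l,1/q)$ for $u\ge2$. Assumption 5 holds with roots $y_2,\dots,y_N$ and a minimiser of $|v^\sigma|$ on the segment.

Separate the sites by $N-1$ splits at positive thresholds, so that the segment lies in the cell of $y_1$. On the cell of $y_u$, use
$$g(1/2+z):=\frac12+\frac{1+\phi}2\cdot\frac{z-\sigma_u\epsilon}{1-4\sigma_u\epsilon}.$$
For small $c$, this satisfies the conditions in Assumption 1. The function $\eta_P^\sigma:=g(1/2+v^\sigma)$ equals $1/2$ at each site and $1/2+(1+\phi)l/8$ at $-le_1$. It does not depend on $\sigma$, so Lemma 9 applies.

In both constructions, the partition does not depend on $\sigma$. ∎

*Proof of the lower bounds in Theorems 1 and 2.* It suffices to prove the bound with $A^{\mathrm L}$ replaced by each of its three terms. Lemma 13 deals with the first two. Let $\epsilon_3$ be the third, and set $\epsilon:=c(\epsilon_3\wedge B)$.

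If $\epsilon\le\delta^{\mathrm L}$ or $\epsilon\le n_Q^{-1/(2+\alpha)}$, apply Lemma 13 with $c\epsilon/2$ in place of $\epsilon$, noting that $\delta^{\mathrm L}\le2\delta^{\mathrm U}$. Otherwise, $\epsilon>\delta^{\mathrm L}$ and $N\le97n_Q\epsilon^{2+\alpha}$.

For Theorem 1, take $k_1=k_2=\lceil12(\epsilon/\delta^{\mathrm L})^{1/2}\rceil$. Then $N(k_1+k_2)$ is at most a universal constant times
$$n_Q\,\epsilon^{5/2+\alpha}(\delta^{\mathrm L})^{-1/2}\le cL.$$
For Theorem 2, take $k_1=\lceil144\epsilon/\delta^{\mathrm L}\rceil$ and $k_2=1$. Then $Nk_1$ is at most a universal constant times
$$n_Q\,\epsilon^{3+\alpha}/\delta^{\mathrm L}\le cL.$$
For small $c$, Lemma 12 gives the result in both cases. ∎
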